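# Fail-Safe Modes: Exact Conditions for Safe Control of Linear Systems under Severe Sensor Attacks and Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering the state of a linear system despite $s$ spoofed sensors requires $2s$-sparse observability and is NP-hard. We determine how much of this burden safety requires. We consider stabilizable and detectable discrete-time systems with polyhedral state and input constraints, a strictly safe origin, and sufficiently small bounded noise and initial uncertainty. Parametric linear programs define a *fail-safe subspace*, and a safe controller exists if and only if this subspace contains every state that can be hidden by deleting $2s$ sensors. If the controller must also keep a proportional safety margin and recover exponentially from attacks, a single threshold $\beta_*$ decides. Modes with $1\le|\lambda|<\beta_*$ need $s+1$ sensors and no secure reconstruction, and faster modes need $2s+1$. Finally, consider a fixed rational plant that shares redundant noise-free sensors with arbitrarily many uncontrolled copies. Assuming $\mathrm P\ne\mathrm{NP}$, it can be kept safe in polynomial time exactly when all its modes are fail-safe, whereas reconstructing its state is always intractable.

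## I. Introduction

A cyber-physical system that acts on spoofed measurements can be steered into an unsafe region. The usual defense has two stages: secure state reconstruction (SSR), followed by a safety filter such as a control barrier function (CBF) filter. The first stage is well understood. Exact recovery under $s$ attacked sensors is equivalent to $2s$-sparse observability [4], [5], and bounded error under noise is equivalent to $2s$-sparse detectability [6]. Reconstruction is NP-hard in general [7].

Much less is known about *severe* attacks, where this redundancy is missing. Tan, Ong, Tabuada and Ames [2] impose a CBF condition on all plausible states. They show that it is feasible if the ambiguity is invisible to the constraints, or if the input acts on all constraints independently. In [1] they avoid full reconstruction through a conservative bound, and in [3] they treat nonlinear systems. In both, safety under severe attacks is conditional on the filter remaining feasible. Al-Eryani [9] shows that a functional form of $2s$-sparse observability is necessary and sufficient for noise-free monitors that may intervene only outside a trigger set. Nanayakkara, Ames and Tabuada [10] obtain feasibility under state uncertainty from sign-definite control gains. None of these works characterizes when *some* controller is safe against every attack, or when SSR can be avoided.

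Our starting point is that an ambiguity need not be resolved if the plant can retreat from its constraints as fast as the ambiguity grows. Retreating after an alarm is a familiar idea from fail-safe design and the Simplex architecture [11]. We determine exactly what it can achieve, and show that no other strategy tolerates less redundancy. The contributions are as follows.

1. For stabilizable and detectable systems with polyhedral constraints and a strictly safe origin, we give a necessary and sufficient condition for safety under sufficiently small noise and initial uncertainty (Theorem 1). It covers input bounds, arbitrary Jordan structure and all boundary cases.
2. In the same setting, we characterize when safety with a proportional margin can be combined with exponential recovery (Theorem 2). Modes below an explicit threshold are handled by one linear observer and scalar recursions, whatever their multiplicity. For a single constraint, the threshold is the first real zero in $[1,\infty)$.
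3. For a fixed rational plant sharing redundant noise-free sensors with uncontrolled copies, we prove that safe control is either polynomial-time or intractable unless $\mathrm P=\mathrm{NP}$. The fail-safe subspace decides which (Theorem 3).

The main technical step finds, for each constraint separately, the fastest growth that its slack can have. Real eigenvalues are known to govern controllability and growth under conic constraints [12], [13], and real unstable zeros are known to obstruct nonnegative impulse responses [14]. Our argument adapts the classical proof of Pringsheim's theorem [15].

**Notation:** We write $[l]=\{1,\dots,l\}$, $\|\cdot\|$ for the maximum norm, and $\mathbf 1$ for the all-ones vector. Vector inequalities and absolute values are entrywise. $C_\Gamma$ consists of the rows of $C$ indexed by $\Gamma$. A sequence $f$ has generating series $\hat f(\zeta)=\sum_{t\ge0}f(t)\zeta^t$. The letter $c$ denotes a positive constant that may change between occurrences. Constants in $O(\epsilon)$ are independent of $\epsilon$, time, noise and attack.

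## II. Preliminaries and problem formulation

Consider
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t)+e(t),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The attack $e$ is arbitrary on an unknown fixed set of at most $s$ sensors and is zero elsewhere. A *run at level* $\epsilon>0$ is a solution with
$$\|x(0)\|\le\epsilon,\qquad \|w(t)\|\le\epsilon,\qquad \|v(t)\|\le\epsilon .$$
A controller is any rule mapping $y(0),\dots,y(t)$ to $u(t)$. It may depend on $\epsilon$. It is *safe* if every run satisfies the $l$ constraints
$$Hx(t)+Du(t)+g\ge0\quad\text{for all }t\ge0.\tag{2}$$
It is *regulating* if $x$ and $u$ are bounded in every run with $e\equiv0$.

We assume that $g>0$, that $(A,B)$ is stabilizable, and that $(A,C)$ is detectable. Fix $K$ and $L$ such that $A_K=A+BK$ and $A-LC$ are Schur stable. We will use the observer
$$\check x(t+1)=A\check x(t)+Bu(t)+Lr(t),\qquad r=y-C\check x,\qquad \check x(0)=0.\tag{3}$$

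### A. Secure state reconstruction

Let $\mathcal O_\Gamma$ be the observability matrix of $(A,C_\Gamma)$, with $\ker\mathcal O_\emptyset=\mathbb R^n$. Define the $A$-invariant subspace
$$\mathcal U_j=\sum_{\Gamma\subseteq[p],\ |\Gamma|\ge p-j}\ker\mathcal O_\Gamma .$$
Thus $j$-sparse observability means $\mathcal U_j=\{0\}$.

If $d(0)$, $d(\tau+1)-Ad(\tau)$ and $C_\Gamma d(\tau)$ are $O(\epsilon)$ for all $\tau<t$, then
$$d(t)\in\ker\mathcal O_\Gamma+O(\epsilon).\tag{4}$$
This is immediate for $t<n$. For $t\ge n$, both $\mathcal O_\Gamma d(t-n)$ and $d(t)-A^nd(t-n)$ are $O(\epsilon)$, and the kernel is invariant.

The next lemma is a quotient version of standard facts [6]–[8].

**Lemma 1.** *Let $\mathcal V\supseteq\mathcal U_{2s}$ be $A$-invariant. Some causal estimate satisfies $\tilde x(t)-x(t)\in\mathcal V+O(\epsilon)$ in every run. If every eigenvalue of $A$ on $\mathbb R^n/\mathcal V$ has geometric multiplicity one in $A$, the estimate needs only linear filters and medians.*

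*Proof.* Take the endpoint of any run consistent with the data. At most $2s$ sensors are attacked in that run or in the true one, so (4) applies to their difference.

For the second claim, the invariant subspaces of a single Jordan block are nested. Hence the annihilator of $\mathcal V$ is spanned by Jordan coordinates. If such a coordinate does not vanish on $\ker\mathcal O_{\{i\}}$, that kernel contains the corresponding basis vector. This vector lies outside $\mathcal U_{2s}$, so the coordinate vanishes on $\ker\mathcal O_{\{i\}}$ for at least $2s+1$ sensors $i$. Each of them, if intact, estimates the coordinate linearly within $O(\epsilon)$. Take medians of the real and imaginary parts. ∎

### B. Indistinguishable runs

A *drift* is a sequence $d$ with $\|d(0)\|\le\epsilon$ and $\|d(t+1)-Ad(t)\|\le\epsilon$. Let $d$ be a drift with values in $\ker\mathcal O_\Gamma$. We use the usual indistinguishability construction [4] in two forms.

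- **(I1)** If $|\Gamma|\ge p-s$, let $(x,u)$ be the run with zero initial state, noise and attack. Then $(x\pm d,u)$ are runs with attacks $\mp Cd$.
- **(I2)** If $|\Gamma|\ge p-2s$, write $Cd=e^1-e^2$, with each $e^i$ supported on at most $s$ fixed sensors. Let $(x,u)$ be the run with zero initial state and noise, and attack $e^1$. Then $(x+d,u)$ is a run with attack $e^2$.

In each case the measurements coincide, so any controller applies the same inputs.

**Problem 1 (Safety).** When does a safe and regulating controller exist for some $\epsilon>0$?

**Problem 2 (Recovery).** When can its intervention be proportional to the attack, and fade once the attack stops?

**Problem 3 (Efficiency).** When is safe control computationally easier than SSR?

## III. Some modes can be outrun instead of reconstructed

### A. Escape indices

A *response* is a sequence $z=Hx+Du$ generated by some input with $x(0)=0$ and $w\equiv0$. An *escape* is a response that is bounded below. Define the polynomial matrix
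$$M(\zeta)=\det(I-\zeta A)\,\big[D+\zeta H(I-\zeta A)^{-1}B\big].$$
The substitution $\hat u=\det(I-\zeta A)\hat\chi$ shows that the responses are exactly the formal series $\hat z=M\hat\chi$, where $\chi$ is an arbitrary sequence in $\mathbb R^m$.

The *breakpoints* are $0$, $1$, and the roots in $(0,1)$ of those minors of $M$ that are not identically zero. Algorithm 1 assigns to each constraint $k$ an *escape index* $(\beta_k,\nu_k)$, with $\beta_k\in[1,\infty]$ and an integer $\nu_k\ge0$.

> **Algorithm 1: Escape indices**
>
> Set $S=[l]$. For each interval $(a,b)$ between consecutive breakpoints, from left to right:
>
> 1. Pick $\zeta\in(a,b)$. Assign $(1/a,0)$, with $1/0=\infty$, to every $k\in S$ for which some $\chi\in\mathbb R^m$ has $M_S(\zeta)\chi\ge0$ and $M_k(\zeta)\chi>0$. Then remove these rows from $S$.
> 2. For each $k\in S$, let
> $$\phi_k(\zeta)=\max\{1+M_k(\zeta)\chi:\ \mathbf 1+M_S(\zeta)\chi\ge0\},\tag{5}$$
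> and let $\nu\ge0$ be the integer with $\phi_k(\zeta)\asymp(b-\zeta)^{-\nu}$ as $\zeta\uparrow b$. Assign $(1/b,\nu)$ to $k$ if $\nu\ge1$ or $b=1$. Then remove the assigned rows from $S$.

Call a polynomial vector $\eta$ an *annihilator* of $M_S$ if $\eta^\top M_S\equiv0$. The next two lemmas are proved in the Appendix. The first shows that the algorithm is well defined.

**Lemma 2.** *The outcome of Step 1 does not depend on $\zeta$. For the set $S$ that it leaves:*

1. *$M_S$ has an annihilator whose entries are all positive on $(a,b)$.*
2. *For $\zeta\in(a,b)$, the values of the annihilators span the left kernel of $M_S(\zeta)$.*
3. *Program (5) is finite on $(a,b)$. Near $b$, it has a maximizer that is a rational function of $\zeta$.*

**Lemma 3.** *Let $0\le a<b\le1$. Let $f_k$, $k\in S$, be nonnegative sequences with $\hat f_k(a)<\infty$, and let $\eta_k$ be polynomials positive on $(a,b)$. If the formal series $Q=\sum_k\eta_k\hat f_k$ has radius of convergence at least $1$, then every $\hat f_k$ converges on $[0,b)$.*

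The indices describe exactly how fast each slack can grow.

**Proposition 1.**

*(a) Let $\rho>0$ and let $j\ge0$ be an integer. If $\beta_k=\infty$ or $t^j\rho^t=o(t^{\nu_k}\beta_k^t)$, then some escape satisfies $z_k(t)\ge\sum_{\tau\le t}\tau^j\rho^\tau-c$ for all $t$.*

*(b) Let $f\ge0$ be a sequence in $\mathbb R^l$, and fix $c>0$. Suppose that for every $T$ some response satisfies $z+c\mathbf 1\ge f$ on $[0,T]$. Then, for each $k$ with $\beta_k<\infty$, there is $c'$ such that*
$$\hat f_k(\zeta)\le\frac{c'}{(1-\zeta)\,(1/\beta_k-\zeta)^{\nu_k}},\qquad 0\le\zeta<1/\beta_k.\tag{6}$$

*Proof of (a).* We use induction on the order of removal. Let $S$ be the current set at the step that removes $k$.

It suffices to find a response that has the required $k$th entry, is bounded below on $S$, and is $O(\rho_1^t)$ for some $\rho_1<1/a$. Indeed, every row $i$ removed earlier has $\beta_i\ge1/a$. Adding multiples of the escapes already constructed for those rows then gives an escape.

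Suppose Step 1 removes $k$, so that $\rho<1/a$. Choose $\zeta_0\in(a,b)$ with $\rho<1/\zeta_0$, and $\chi_0$ with $M_S(\zeta_0)\chi_0\ge0$ and $M_k(\zeta_0)\chi_0>0$. The sequence $\chi(t)=\chi_0\zeta_0^{-t}$ gives
$$z(t)=M(\zeta_0)\chi_0\,\zeta_0^{-t}\qquad\text{for }t\ge\deg M.$$
Since $\max(\rho,1)<1/\zeta_0<1/a$, this response has the three properties.

Suppose Step 2 removes $k$. Let $\chi_0(\zeta)$ be a rational maximizer of (5), and let $\hat\chi$ be the principal part of $\chi_0(\zeta)/(1-\zeta)$ at $b$. The only possible finite pole of $\hat z=M\hat\chi$ is $b$. For $i\in S$, the series of $z_i+1$ has the same principal part at $b$ as
$$\frac{1+M_i(\zeta)\chi_0(\zeta)}{1-\zeta},$$
which is nonnegative just to the left of $b$. If this function has no pole at $b$, then $z_i$ is bounded. If it has a pole of order $\mu$, then $z_i(t)+1$ is asymptotic to a positive multiple of $t^{\mu-1}b^{-t}$. Hence $z_S$ is bounded below.

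For $i=k$, we have $\mu=\nu_k$ if $b<1$, and $\mu=\nu_k+1$ if $b=1$. In both cases the hypothesis gives $\sum_{\tau\le t}\tau^j\rho^\tau=O(t^{\mu-1}b^{-t})$. A positive multiple of $z$ therefore has the three properties.

*Proof of (b).* We first pass to an infinite horizon. Let $S_1=\{k:\beta_k<\infty\}$, the set left by the first execution of Step 1. Let $\eta$ be its annihilator from Lemma 2(1), and write $\eta_k=\zeta^{j_k}q_k$ with $q_k(0)>0$. Every response satisfies
$$\sum_{k\in S_1}\eta_k\Big(\hat z_k+\frac c{1-\zeta}\Big)=Q:=\frac{c\sum_k\eta_k}{1-\zeta}.$$
For the response given for horizon $T$, put $\sigma_N=\sum_k(z_k(N-j_k)+c)$, omitting terms at negative times. All these terms are nonnegative when $N\le T$. Comparing coefficients of $\zeta^N$ gives
$$\sigma_N\le c''\big(|Q_N|+\sigma_{N-1}+\dots+\sigma_{N-\Delta}\big),\qquad \Delta=\max_k\deg q_k,\tag{7}$$
with $c''$ independent of $T$.

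Thus each $z_k(t)$, $k\in S_1$, stays bounded as $T\to\infty$. A diagonal subsequence converges pointwise to some $z_{S_1}$ with $z_{S_1}+c\mathbf 1\ge f_{S_1}$. The limit satisfies $\eta^\top\hat z_S=0$ for every $S\subseteq S_1$ and every annihilator $\eta$ of $M_S$, since each coefficient of this identity involves finitely many entries. We may now enlarge $f_{S_1}$ to $z_{S_1}+c\mathbf 1$.

We follow the algorithm with this invariant: on entering $(a,b)$, $\hat f_k(a)<\infty$ for all $k\in S\cap S_1$. It is trivial for $a=0$, and it gives (6) for the rows of $S_1$ removed in Step 1.

For the remaining rows, Lemmas 2(1) and 3 give convergence on $[0,b)$. By Lemma 2(2), $\hat z_S(\zeta)$ then lies in the image of $M_S(\zeta)$ for $\zeta\in(a,b)$. So the nonnegative vector $(1-\zeta)\hat f_S(\zeta)/c$ has the form $\mathbf 1+M_S(\zeta)\chi$, and
$$\hat f_k(\zeta)\le \frac{c\,\phi_k(\zeta)}{1-\zeta}.$$
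This gives (6) for the rows removed in Step 2. For the others, $\nu=0$ and $b<1$, so $\hat f_k(b)<\infty$ by monotone convergence. The invariant is restored. ∎

### B. The fail-safe subspace

**Definition 1.** The *fail-safe subspace* is
$$\mathcal F=\{\delta\in\mathbb R^n:\ H_kA^t\delta=o(t^{\nu_k}\beta_k^t)\text{ for every }k\text{ with }\beta_k<\infty\}.$$
We also put $\mathcal F_0=\{\delta:HA^t\delta\to0\}\subseteq\mathcal F$.

Both subspaces are $A$-invariant and independent of the sensors. By partial fractions, the condition on row $k$ says that $H_k(I-\zeta A)^{-1}\delta$ has no pole in $|\zeta|<1/\beta_k$, and only poles of order at most $\nu_k$ on the boundary circle. It is therefore a finite set of linear equations in $\delta$.

Let $\Pi$ be a projection onto $\mathcal F$. Every term $t^j\lambda^t$ occurring in $H_kA^t\Pi$ meets the hypothesis of Proposition 1(a), with $\rho=|\lambda|$. Summing the resulting escapes gives a noise-free trajectory $(x^*,u^*)$ from the origin whose response satisfies
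$$z_k^*(t)\ge\sum_{\tau\le t}\|H_kA^\tau\Pi\|-c\qquad\text{for all }k\text{ and }t.\tag{8}$$
Thus one fixed maneuver outruns every drift in $\mathcal F$. Outside $\mathcal F$, even a known drift may be impossible to outrun.

**Lemma 4.** *Let $\mathcal V$ be $A$-invariant, and let $\epsilon>0$.*

1. *If $\mathcal V\not\subseteq\mathcal F$, some drift $d$ in $\mathcal V$ has the following property. For every $c$ there is $T$ such that no response satisfies both $z\ge-c\mathbf 1$ and $z+Hd\ge-c\mathbf 1$ on $[0,T]$.*
2. *If $\mathcal V\not\subseteq\mathcal F_0$, some drift $d$ in $\mathcal V$ has $Hd$ unbounded.*

*Proof.* Suppose no drift in $\mathcal V$ has the property in 1. Adding the responses obtained for $d$ and $-d$ shows that $f=|Hd|$ satisfies the hypothesis of Proposition 1(b), for every drift $d$ in $\mathcal V$.

Fix $\delta\in\mathcal V$ and $\omega\in\mathbb C$ with $|\omega|=1$. The real and imaginary parts of $\sum_{\tau\le t}\omega^{t-\tau}A^\tau\delta$ are multiples of drifts in $\mathcal V$. The series of this sequence is $(1-\omega\zeta)^{-1}(I-\zeta A)^{-1}\delta$.

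Let $\beta_k<\infty$. By (6), $\psi(\zeta)=H_k(I-\zeta A)^{-1}\delta$ is analytic in $|\zeta|<1/\beta_k$. On the ray $\zeta=\alpha\bar\omega$, $\alpha\ge0$, the factor $1-\omega\zeta=1-\alpha$ cancels, leaving
$$|\psi(\alpha\bar\omega)|=O\big((1/\beta_k-\alpha)^{-\nu_k}\big).$$
Since $\omega$ is arbitrary, all poles on the boundary circle have order at most $\nu_k$. Hence $\delta\in\mathcal F$, which proves 1.

If $Hd$ is bounded for all drifts in $\mathcal V$, then (6) holds with $(\beta_k,\nu_k)$ replaced by $(1,0)$. The same argument gives $\mathcal V\subseteq\mathcal F_0$. ∎

### C. The exact condition for safety

**Theorem 1.** *Under the assumptions of Section II:*

*(a) A safe controller exists for some $\epsilon>0$ if and only if $\mathcal U_{2s}\subseteq\mathcal F$.*

*(b) A safe and regulating controller exists for some $\epsilon>0$ if and only if*
$$\mathcal U_{2s}\subseteq\mathcal F\qquad\text{and}\qquad\mathcal U_s\subseteq\mathcal F_0 .$$

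*Under the respective condition, for every $\epsilon>0$ there is a controller with $Hx+Du\ge-c\epsilon\mathbf 1$ in all runs, where $c$ is independent of $\epsilon$. It uses SSR only modulo $\mathcal F$. In case (b), it also gives $x,u=O(\epsilon)$ when $e\equiv0$.*

*Proof.* *Necessity.* Suppose $\ker\mathcal O_\Gamma\not\subseteq\mathcal F$ for some $|\Gamma|\ge p-2s$. Take the drift of Lemma 4(1), with $c=\|g\|$. One of the two runs in (I2) then violates (2).

Now let the controller be safe and regulating, and let $|\Gamma|\ge p-s$. For every drift in $\ker\mathcal O_\Gamma$, (I1) gives $|Hd|\le Hx+Du+g$. The right side is bounded, so $\ker\mathcal O_\Gamma\subseteq\mathcal F_0$ by Lemma 4(2).

*Sufficiency.* Let $\mathcal Z$ be the part of $\mathcal F_0$ belonging to eigenvalues with $|\lambda|\ge1$. Then $HA^t\mathcal Z=\{0\}$ for all $t$. The controller switches once, at an alarm time $T$. For (a), take $T=0$.

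For (b), the residual of (3) satisfies $\|r\|\le c_1\epsilon$ in the absence of attacks. Let $T\le\infty$ be the first time this bound fails, and apply $u=K\check x$ for $t<T$. Without attacks, $T=\infty$ and $x,u=O(\epsilon)$.

Under any attack, $\check x(t)=O(\epsilon)$ for $t\le T$. The error $d=x-\check x$ satisfies
$$d(t+1)=Ad(t)+w(t)-Lr(t),\qquad C_\Gamma d=r_\Gamma-v_\Gamma,\tag{9}$$
where $\Gamma$ is the set of intact sensors. By (4), $d(t)\in\mathcal F_0+O(\epsilon)$ for $t\le T$. By (9), its stable spectral component is $O(\epsilon)$. Therefore
$$x(t)\in\mathcal Z+O(\epsilon)\qquad\text{for }t\le T,\tag{10}$$
and $Hx+Du=O(\epsilon)$ before the alarm.

Choose $K'$ that vanishes on $\mathcal F$ and stabilizes the quotient system on $\mathbb R^n/\mathcal F$. Let $\tilde x$ be the estimate of Lemma 1 for $\mathcal V=\mathcal F$. For $t\ge T$, apply
$$u(t)=\gamma\epsilon\,u^*(t-T)+K'\big(\tilde x(t)-\gamma\epsilon\,x^*(t-T)\big),\tag{11}$$
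with $\gamma$ chosen below.

Put $(x',u')(t)=(x,u)(t)-\gamma\epsilon\,(x^*,u^*)(t-T)$. This pair satisfies the state equation in (1), with $u'=K'x'+O(\epsilon)$. By (10) and stability of the quotient, $(I-\Pi)x'$ and $u'$ are $O(\epsilon)$, uniformly in $\gamma$.

Consequently, $\Pi x'(t+1)-A\Pi x'(t)$ lies in $\mathcal F$ and is $O(\epsilon)$. Also, $\Pi x'(T)$ is an element of $\mathcal Z$ plus an $O(\epsilon)$ element of $\mathcal F$. Summing the recursion gives
$$|H_kx'(t)+D_ku'(t)|\le c_2\epsilon\Big(1+\sum_{\tau\le t-T}\|H_kA^\tau\Pi\|\Big),$$
with $c_2$ independent of $\gamma$. Take $\gamma=c_2$ and add $\gamma\epsilon z^*(t-T)$. By (8), $Hx+Du\ge-c\epsilon\mathbf 1$. Since $g>0$, (2) holds for small $\epsilon$. ∎

**Remark 1.** The controller can also protect a moving nominal trajectory. Let $(\bar x,\bar u)$ be any noise-free trajectory with $H\bar x+D\bar u+g\ge c\epsilon\mathbf 1$ and $\|x(0)-\bar x(0)\|\le\epsilon$. It may be generated online by a CBF filter acting on the model. Feed the controller $y-C\bar x$ and add $\bar u$ to its output. Safety follows by linearity.

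## IV. Computationally efficient safe control

### A. Proportional intervention and recovery

After an alarm, controller (11) retreats forever. We now ask for more.

**Definition 2.** A controller is *recovering* if there are $c,\kappa>0$ and $\theta\in(0,1)$ such that every run satisfies
$$Hx(t)+Du(t)+g\ge\kappa\|x(t)\|\mathbf 1,\tag{12}$$
$$\|x(t)\|+\|u(t)\|\le c\Big(\epsilon+\max_{\tau\le t}\theta^{t-\tau}\|e(\tau)\|\Big).\tag{13}$$

Condition (12) says that safety survives small errors in $H$. Condition (13) is exponential input-to-state stability with respect to the attack. Define
$$\beta_*=\inf\{\lambda\ge1:\ \text{no real }(x,u)\text{ satisfies }Ax+Bu=\lambda x\text{ and }Hx+Du>0\},$$
with $\inf\emptyset=\infty$. For $\lambda\ge1$, the solutions of $Ax+Bu=\lambda x$ are
$$x=(\lambda I-A_K)^{-1}B\chi,\qquad u=Kx+\chi,\qquad\chi\in\mathbb R^m.\tag{14}$$
Strict feasibility is thus an open condition in $\lambda$, so a finite infimum is attained. For $l=1$, $\beta_*$ is the smallest real $\lambda\ge1$ at which $\begin{bmatrix}A-\lambda I&B\\H&D\end{bmatrix}$ fails to have full row rank.

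**Theorem 2.** *Under the assumptions of Section II, a recovering controller exists for some $\epsilon>0$ if and only if every eigenvector $\delta\in\mathbb C^n$ of $A$, with eigenvalue $\lambda$, satisfies:*

1. *$C\delta$ has at least $s+1$ nonzero entries if $|\lambda|\ge1$;*
2. *$C\delta$ has at least $2s+1$ nonzero entries if $|\lambda|\ge\beta_*$.*

*The controller then needs SSR only for the modes with $|\lambda|\ge\beta_*$. If $l=1$ and $(A,H)$ is detectable, the conditions are necessary even when $\kappa=0$ is allowed.*

*Proof of necessity.* Let $\delta$ violate 1 or 2, and let $\Gamma$ be the set of sensors that vanish on it. We may take $\delta$ real if $\lambda$ is real. Let $d(t)$ be a small multiple of $\operatorname{Re}(\lambda^t\delta)$ if $|\lambda|>1$, and of $t\operatorname{Re}(\lambda^t\delta)$ if $|\lambda|=1$. This is a drift in $\ker\mathcal O_\Gamma$, with $\|d(t)\|\asymp|\lambda|^t$ or $\|d(t)\|\asymp t$, respectively.

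If 1 fails, add (12) over the two runs in (I1). This gives $Hx+Du+g\ge\kappa\|d\|\mathbf 1$. The left side is bounded by (13), a contradiction.

If 2 fails, then $\beta_*<\infty$. Separate the subspace $\{Hx+Du:Ax+Bu=\beta_*x\}$ from the open positive orthant. We obtain $\eta\ge0$ with $\mathbf 1^\top\eta=1$, and a vector $\pi$, such that
$$\eta^\top(Hx+Du)=\pi^\top(\beta_*x-Ax-Bu)\qquad\text{for all }x,u.$$
In any run, the weighted slack $\sigma=\eta^\top(Hx+Du+g)\ge0$ therefore satisfies
$$\sigma(t)=\beta_*\pi^\top x(t)-\pi^\top x(t+1)+O(1).$$

Follow either run of (I2) until time $T$, then switch off its attack. By (13), $x(T')=O(1)$ at some time $T'>T$ with $T'=O(T)$. Multiply the last identity by $\beta_*^{-t}$ and telescope. Adding the two runs and using (12) gives
$$\kappa\sum_{t\le T}\beta_*^{-t}\|d(t)\|=O\Big(\sum_{t\le T'}\beta_*^{-t}\Big).$$
If $\beta_*>1$, the left side is $\Omega(T)$ and the right side is $O(1)$. If $\beta_*=1$, they are $\Omega(T^2)$ and $O(T)$. Both cases are impossible.

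For the last claim, detectability lets us normalize $H\delta=1$. In both arguments, the two nonnegative slacks sum to at least $|Hd(t)|\asymp\|d(t)\|\,|\cos(t\arg\lambda)|$. The absolute cosine has positive mean, so the same contradictions follow. ∎

*Proof of sufficiency.* Let $\Pi_-$ be the spectral projection onto the *slow* modes, those with $|\lambda|<\beta_*$. Condition 2 gives $\mathcal U_{2s}\subseteq\operatorname{Im}\Pi_-$. Lemma 1 therefore supplies an estimate $\tilde x_+$ of $(I-\Pi_-)x$ with error $O(\epsilon)$.

If $\beta_*=1$, the slow modes are stable, and open-loop prediction estimates them within $O(\epsilon)$. Applying $K$ to the full estimate gives $x,u=O(\epsilon)$, which suffices. Assume from now on that $\beta_*>1$.

*Step 1: a positive pulse.* Choose $\rho\in(1,\beta_*)$ larger than the moduli of all slow eigenvalues. For a polynomial vector $\chi$, put
$$X(\zeta)=\zeta\operatorname{adj}(I-\zeta A_K)B\chi(\zeta),\qquad U(\zeta)=KX(\zeta)+\det(I-\zeta A_K)\chi(\zeta).$$
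Then $X=\zeta(AX+BU)$. Let $P=HX+DU$.

By (14) and the definition of $\beta_*$, for each $\zeta\in[1/\rho,1]$ some value of $\chi(\zeta)$ makes $P(\zeta)>0$. These values form a convex set, and each remains valid at nearby points. A partition of unity followed by Weierstrass approximation gives a polynomial $\chi$ with $P>0$ on $[1/\rho,1]$.

By condition 1, for each $|\Gamma|\ge p-s$ there is $L_\Gamma$ with $A-L_\Gamma C_\Gamma$ Schur stable. Choose $\theta<1$ larger than the spectral radii of these matrices, of $A_K$ and of $A-LC$. Take it so close to $1$ that $P>0$ on $[1/\rho,1/\theta]$.

Write $X_j,U_j,P_j$ for the coefficients of $X,U,P$. The constants $c_0$, $W$ and $\gamma$ below are fixed in Steps 2–4.

> **Algorithm 2: Safe control without reconstructing the slow modes**
>
> Run observer (3), and set $R(t)=c_0\epsilon$ for $t<0$. At each time $t\ge0$:
>
> 1. Set $E(t)=c_0\big(\epsilon+\max_{\tau<t}\theta^{t-\tau}\|r(\tau)\|\big)$, where an empty maximum is $0$.
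> 2. Set $R(t)=\min\{E(t),\rho R(t-1)\}$.
> 3. If $R(t)=E(t)$, set $\tilde x_-(t)=\Pi_-\check x(t)$. Otherwise set $\tilde x_-(t)=A\tilde x_-(t-1)+\Pi_-Bu(t-1)$. Put $\tilde x=\tilde x_-+\tilde x_+$.
> 4. Set $\bar R(t)=\big(R(t)R(t-1)\cdots R(t-W+1)\big)^{1/W}$.
> 5. Set $(x^\circ,u^\circ)(t)=\gamma\sum_j(X_j,U_j)\big(\bar R(t-j)-c_0\epsilon\big)$.
> 6. Apply $u(t)=u^\circ(t)+K\big(\tilde x(t)-x^\circ(t)\big)$.

*Step 2: $R$ bounds the estimation error.* Since $E(t)\ge\theta E(t-1)$ and $E\ge c_0\epsilon$, we have
$$c_0\epsilon\le R(t)\le E(t),\qquad \theta\le R(t)/R(t-1)\le\rho.\tag{15}$$
Choose a norm $\|\cdot\|_-$ on the slow subspace in which $A$ has norm $\rho_0<\rho$.

By (9), $d=x-\check x$ obeys $d(t+1)=(A-L_\Gamma C_\Gamma)d(t)+O(\epsilon+\|r(t)\|)$. Hence $\|\Pi_-d(t)\|_-\le E(t)$ if $c_0$ is large. An open-loop update turns an error of at most $R(t-1)$ into one of at most $\rho_0R(t-1)+O(\epsilon)$. This is at most $\rho R(t-1)$ if $c_0$ is large. By induction, $\|\tilde x_--\Pi_-x\|_-\le R$, and so $\|\tilde x-x\|\le cR$.

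*Step 3: the pulse provides slack proportional to $R$.* By (15), $\bar R\asymp R$ for fixed $W$. The ratios
$$\zeta_t=\frac{\bar R(t-1)}{\bar R(t)}=\Big(\frac{R(t-W)}{R(t)}\Big)^{1/W}$$
lie in $[1/\rho,1/\theta]$ and satisfy $|\log(\zeta_t/\zeta_{t-1})|\le W^{-1}\log(\rho/\theta)$. Therefore
$$\sum_jP_j\bar R(t-j)=\bar R(t)\big(P(\zeta_t)+O(1/W)\big).$$
Fix $W$ so large that this is at least $\kappa_1R(t)\mathbf 1$ for some $\kappa_1>0$. Then
$$Hx^\circ+Du^\circ\ge\gamma\kappa_1R\,\mathbf 1-\gamma c_0\epsilon P(1).$$

*Step 4: the closed loop.* Since $X=\zeta(AX+BU)$, the pair $(x^\circ,u^\circ)$ is a noise-free trajectory from the origin. Thus $x'=x-x^\circ$ obeys
$$x'(t+1)=A_Kx'(t)+BK\big(\tilde x(t)-x(t)\big)+w(t).$$
By (15), $R(\tau)\le\theta^{\tau-t}R(t)$ for $\tau\le t$, and $\theta$ exceeds the spectral radius of $A_K$. Hence $x'$ and $u-u^\circ$ are $O(R)$, uniformly in $\gamma$. For large $\gamma$ we obtain
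$$Hx+Du\ge R\,\mathbf 1-\gamma c_0\epsilon P(1),\qquad \|x\|+\|u\|\le cR.$$
This gives (12) for small $\epsilon$. Finally, $r$ is the output of a system with state matrix $A-LC$, driven only by noise and attack. So $R\le E$ gives (13). ∎

Apart from $\tilde x_+$, each step of Algorithm 2 takes $O(n(n+m+p))$ arithmetic operations, plus a moving average and a fixed finite impulse response filter. If the spectral radius of $A$ is below $\beta_*$, then $\tilde x_+=0$ and no SSR is performed at all.

### B. When reconstruction can be bypassed

To answer Problem 3, we fix the plant and let the sensor network grow. Let $(A,B,H,D,g)$ be rational, with $(A,B)$ stabilizable and $g>0$.

An *environment* consists of $N$ uncontrolled and unconstrained agents, a rational matrix $C$, and a budget $s$. The agents obey $\xi_j(t+1)=A\xi_j(t)+w_j(t)$, with $\|\xi_j(0)\|\le\epsilon$ and $\|w_j(t)\|\le\epsilon$. The measurements are noise-free:
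$$y=C(x,\xi_1,\dots,\xi_N)+e.$$
The environment is *redundant* if $C_\Gamma(x,\xi)$ determines $x$ whenever $|\Gamma|\ge p-2s$.

An algorithm receives a redundant environment and rational data $y(0),\dots,y(t)$, and outputs $u(t)$. It *protects the plant* if (2) holds in every run and $(x,u)$ is bounded when $e\equiv0$. Exhaustive SSR recovers $x(t)$ exactly, so it protects every plant for small $\epsilon$. Only the running time is in question, and we measure it against the bit length of the input.

**Theorem 3.** *Fix such a plant.*

*(a) If $\mathcal F=\mathbb R^n$, a polynomial-time algorithm protects it at some level $\epsilon>0$.*

*(b) If $\mathcal F\ne\mathbb R^n$, no polynomial-time algorithm protects it at any level $\epsilon>0$, unless $\mathrm P=\mathrm{NP}$.*

*(c) In both cases, no nonzero rational linear function of $x(0)$ can be computed in polynomial time from $y(0),\dots,y(n)$ in all redundant environments, unless $\mathrm P=\mathrm{NP}$.*

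We use the following result of [16], in the form stated in [17]. For every constant $c>1$, a polynomial-time reduction maps a formula to a set-cover instance and an integer $\mu\ge1$. If the formula is satisfiable, some $\mu$ sets cover every element exactly once. Otherwise, every cover has at least $c\mu$ sets. The device of pairing two formulas comes from [18].

*Proof of (a).* While the equations $C(x,\xi)=y(t)$ are solvable, redundancy implies that any solution contains the true $x(t)$. Apply $u=Kx$, with $K$ rational. At the first unsolvable time $T$, we have $x(T)=O(\epsilon)$. From then on, apply (11) with $K'=0$. The proof of Theorem 1 gives safety at a level independent of the environment.

The sequence $\chi^*$ that generates $z^*$ can be taken to be a fixed finite sum of terms $at^j\lambda^t$, with $a$ and $\lambda$ algebraic. An integer vector within distance $1$ of $\chi^*(t)$ is computable in time polynomial in $t$. Since $M$ is polynomial, this rounding changes $z^*$ by a bounded amount, so (8) is preserved. With $\gamma\epsilon$ rational, the inputs are rational.

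*Proof of (b).* Apply Lemma 4(1) with $\mathcal V=\mathbb R^n$, level $\epsilon/2$ and $c=\|g\|+1$. A small perturbation gives a horizon $T$ and a rational drift $d$ at level $\epsilon$ such that
$$\text{no response satisfies both }z+g\ge0\text{ and }z+Hd+g\ge0\text{ on }[0,T].\tag{16}$$
Both $T$ and $d$ depend only on the plant and $\epsilon$.

Take formulas $\varphi_0$ and $\varphi_1$, exactly one of which is satisfiable. Reduce them to disjoint set-cover instances with $c=2n+1$. By taking disjoint copies, we may assume that they have the same $\mu$. Put $s=n\mu$, and introduce one agent $\xi_G$ for each set $G$ of either instance.

A *station* is a group of $n$ scalar sensors. Install:

- one station measuring $\xi_G$, for each set $G$;
- $2s+1$ stations measuring $x-\sum_{G\ni o}\xi_G$, for each element $o$.

This environment is redundant. Deleting $2s$ sensors damages at most $2s$ set stations, and those sets do not cover the unsatisfiable instance. For an uncovered element $o$, the stations of all sets $G\ni o$ survive, and so does one station of $o$. Together they determine $x$.

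Run the algorithm up to time $T$. Let $x^u$ be the noise-free state from the origin under its inputs. Report $0$ at all set stations, $x^u+d$ at the element stations of instance 0, and $x^u$ at those of instance 1.

- If $\varphi_0$ is satisfiable, these data come from a run with $x=x^u$. Take $\xi_G=-d$ on the exact cover of instance 0, and $\xi_G=0$ otherwise.
- If $\varphi_1$ is satisfiable, they come from a run with $x=x^u+d$. Take $\xi_G=d$ on the exact cover of instance 1, and $\xi_G=0$ otherwise.

In each case only the $\mu$ stations of the cover, that is $s$ sensors, are attacked. By (16), $(x^u,u)$ satisfies (2) on $[0,T]$ if and only if $\varphi_0$ is the satisfiable formula. Since $T$ is constant, this test takes polynomial time.

To solve SAT, fix the variables one at a time, applying the test to the two restrictions under a polynomial time limit. If exactly one restriction is satisfiable, the test finds it. If both are, either choice is correct. Checking the final assignment decides the formula.

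*Proof of (c).* Use the same construction with $u\equiv0$ and $d(t)=A^t\delta$, where $\delta$ is a small rational vector on which the function is nonzero. Its value at $x(0)\in\{0,\delta\}$ identifies the satisfiable formula. ∎

## V. Examples

### A. A vehicle near a wall

Let $x_1^+=x_1+x_2$ and $x_2^+=x_2+u$, with $|u|\le1$. There are $p_1$ position sensors and $p_2$ speed sensors. Position, speed and input contribute the rows $\zeta^2$, $\zeta(1-\zeta)$ and $(1-\zeta)^2$ to $M$, up to sign. Algorithm 1 and Theorem 1(b) give the following exact requirements.

| State constraints | Index of the wall $x_1\ge-1$ | $\mathcal F$ | Sensors required |
|---|---|---|---|
| $x_1\ge-1$ | $(1,2)$ | $\mathbb R^2$ | $p_1\ge s+1$ |
| $x_1\ge-1$, $\lvert x_2\rvert\le1$ | $(1,1)$ | position axis | $p_1\ge s+1$ and $p_1+p_2\ge2s+1$ |
| $\lvert x_1\rvert\le1$ | $(1,0)$ | $\{0\}$ | $p_1\ge2s+1$ |

### B. The effect of a real zero

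Let $x_1^+=x_2$ and $x_2^+=2x_2+u$, with the constraint $x_2-ax_1\ge-1$ and $a\ne2$. All sensors measure $x_2$. Here $\beta_1=\infty$, so $s+1$ sensors allow safe regulation for every $a$.

For recovery, $\beta_*=a$ if $a\ge1$, and $\beta_*=\infty$ otherwise. By Theorem 2, the required number of sensors is $2s+1$ when $1\le a<2$. It is $s+1$ when $a<1$ or $a>2$.

### C. Bounded safe sets

Suppose $D=0$ and the safe set is bounded. Then every escape is bounded, so all indices equal $(1,0)$ by Proposition 1(a). Hence $\mathcal F$ is the stable subspace, and safety requires $2s$-sparse detectability, just as estimation does.

In particular, take a box constraint and a mode with $|\lambda|>1$ seen by at most $2s$ sensors. Under some attack the CBF condition of [1] must become infeasible, and no other filter can maintain safety.

## VI. Conclusion

For linear systems with small bounded noise and initial uncertainty, the fail-safe subspace determines how much sensor redundancy safety needs. In the shared-sensor model, it also determines whether the hardness of SSR can be avoided. When recovery with a proportional margin is required, the threshold $\beta_*$ determines the redundancy.

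We have not found the largest tolerable noise level. We also make no efficiency claim for the offline design, which involves the minors of $M$ and constants maximized over sensor subsets.

## Appendix: Annihilators and nonnegative series

*Proof of Lemma 2.* Every submatrix of $M$ has constant rank on $(a,b)$. Consider a minimal dependent set of rows at some $\zeta_0\in(a,b)$. By Cramer's rule, its dependence relation is proportional to the value at $\zeta_0$ of a polynomial vector of signed minors. This vector is an annihilator, because any minor that vanishes at $\zeta_0$ vanishes identically. Its entries keep their signs on $(a,b)$. Minimal dependence relations span the left kernel, which proves 2.

We use Tucker's theorem [19]: for any real matrix $G$, there are $\chi$ and $\eta_0\ge0$ with $G\chi\ge0$, $\eta_0^\top G=0$ and $G\chi+\eta_0>0$. Applied to the rows entering Step 1 at $\zeta_0$, it gives a nonnegative left null vector supported exactly on the surviving rows.

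This vector is a sum of nonnegative minimal dependence relations, since those generate the extreme rays of the cone of nonnegative left null vectors. Extending each as above gives an annihilator that is positive on the surviving rows throughout $(a,b)$, and zero on the others. Those rows therefore survive at every point of $(a,b)$. By symmetry, the surviving set is independent of $\zeta_0$. This also proves 1.

The positive annihilator bounds the nonnegative vectors $\mathbf 1+M_S(\zeta)\chi$, so (5) is finite. Restrict $\chi$ to a column basis of $M_S$. The feasible region is then a polytope whose candidate vertices are finitely many rational functions of $\zeta$. Their feasibility and the order of their objective values are constant just to the left of $b$. This proves 3. ∎

*Proof of Lemma 3.* Let $\alpha\ge a$ be the smallest radius of convergence among the $\hat f_k$, and suppose $\alpha<b$. All $\hat f_k(\alpha)$ are finite. If $\alpha=a$, this is assumed. Otherwise, let $\zeta\uparrow\alpha$ in $\sum_k\eta_k\hat f_k=Q$ and use $\eta_k(\alpha)>0$.

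Write $\eta_k=(\zeta-\alpha)^{j_k}q_k$ with $q_k(\alpha)>0$, and put
$$c_{k,i}=\sum_{t\ge i}f_k(t)\binom ti\alpha^{t-i}\in[0,\infty],\qquad c_{k,i}=0\ \text{ for }i<0.$$
We claim that all $c_{k,i}$ are finite. This is clear if $\alpha=0$. For $\alpha>0$, we show by induction on $N$ that $c_{k,i}<\infty$ whenever $i+j_k\le N$. The case $N=0$ was just established.

For $N\ge1$ and $0<\zeta<\alpha$, set
$$G_k(\zeta)=(\zeta-\alpha)^{j_k-N}\Big(\hat f_k(\zeta)-\sum_{i<N-j_k}c_{k,i}(\zeta-\alpha)^i\Big).$$
If $j_k\ge N$, then $G_k$ is bounded as $\zeta\uparrow\alpha$.

If $j_k<N$, the corresponding quotient for a monomial $\zeta^t$ is a divided difference. It is a polynomial in $\alpha$ and $\zeta$ with nonnegative coefficients. Hence $G_k\ge0$, and $G_k\uparrow c_{k,N-j_k}$ by monotone convergence. Moreover, $(\zeta-\alpha)G_k\to0$, because it equals the quotient of the preceding order minus its finite limit.

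Now $\sum_kq_kG_k$ equals $(\zeta-\alpha)^{-N}$ times the difference between $Q$ and a polynomial. It is therefore meromorphic near $\alpha$. It is $o(|\zeta-\alpha|^{-1})$ from the left, so it has no pole there. Since $q_k(\alpha)>0$, every nonnegative $G_k$ is bounded. This completes the induction.

Each $\hat f_k$ thus has a one-sided Taylor expansion of every order at $\alpha$, with coefficients $c_{k,i}$. If $\alpha=0$, we use the formal expansion instead. Compare coefficients in $\sum_k\eta_k\hat f_k=Q$. The numbers $\sigma_N=\sum_kc_{k,N-j_k}$ satisfy (7), where $Q_N$ now denotes the $N$th Taylor coefficient of $Q$ at $\alpha$.

The $Q_N$ grow at most exponentially, and hence so do the $\sigma_N$. By Tonelli's theorem,
$$\hat f_k(\alpha+h)=\sum_ic_{k,i}h^i<\infty$$
for all $k$ and some $h>0$. This contradicts the definition of $\alpha$. ∎
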